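# Inexact Subspace Methods for Multiobjective Composite Optimization: Warm Starts, Total Proximal Complexity and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact subspace method of Chen and Yang converges linearly under an error bound. That rate refers to outer iterations, each of which contains dual loops of unknown length. We prove linear convergence with every dual iteration counted. The direction-finding subproblem is solved by a cutting-plane procedure whose cuts are carried from one iterate to the next. The amortized number of proximal evaluations per iteration is then independent of the accuracy and of the dimension. Neither convexity of the smooth parts, nor Lipschitz continuity of the nonsmooth parts, nor uniqueness of multipliers is required. For $m$ objectives with a common regularizer and error-bound constant $\kappa$, accuracy $\varepsilon$ costs $O(m\kappa\log(1/\varepsilon))$ proximal evaluations in total. We prove a lower bound for deterministic subspace methods that matches this simultaneously in $m$, $\kappa$ and $\varepsilon$. For arbitrary regularizers the cost is $O(m(\kappa\log(2m\kappa)+m)\log(1/\varepsilon))$. We also obtain upper and lower bounds without an error bound, and they again match for a common regularizer.

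## 1 Introduction

This paper concerns the cost of descent methods for the problem
$$\min_{x\in\mathbb R^n}F(x)=(F_1(x),\dots,F_m(x)),\qquad F_i(x)=f_i(x)+g_i(Ax).\tag{MCOP}$$
Here each $f_i$ is smooth and possibly nonconvex, each $g_i$ is proper, convex and lower semicontinuous, and $A$ is a matrix. A descent method looks for an approximate Pareto point that is no worse than the starting point in any objective.

Fliege and Svaiter [6] obtained common descent directions from a min–max subproblem, and Tanabe et al. [16] extended the construction to composite objectives. Rates, including a linear rate under a Polyak–Łojasiewicz (PL) inequality, were proved in [17]. Later refinements treat objective-wise scaling [2] and weakly smooth objectives [11]. Chen and Yang [3] combined scaling, preconditioning, a two-dimensional subspace step and inexact subproblem solutions. Their main result [3, Theorem 5.2] is a linear rate under an error bound, and they leave the worst-case complexity of the inexact scheme open.

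These rates count subproblems. With one objective, a subproblem is one proximal evaluation. With several, it is solved through a dual problem on the simplex, and each dual iteration needs a proximal evaluation. In the experiments of [3], warm starts kept the dual loops short. Two obstacles stand in the way of a proof.

- The accuracy required of the dual solution tends to zero along the iterations, while the dual problem need not be strongly convex or well conditioned.
- Optimal multipliers need not be unique, and they can jump between nearby iterates.

The closest work on the inner cost is that of Fan et al. [5], who account for a gradient-type dual solver with a sublinear rate. Warm-started weight updates for smooth problems are studied in [20]. One may also restart a cutting-plane method in the low-dimensional dual space, as Xu [18] does for problems with few constraints. The standard estimate then gives order $m\log(1/\varepsilon)$ evaluations per outer iteration, and hence order $\log^2(1/\varepsilon)$ in total. We know of no earlier linear rate for (MCOP), under an error bound alone, in the total number of proximal evaluations.

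Let $\rho\le m$ be the number of distinct functions among $g_1,\dots,g_m$. All test problems in [3] have $\rho=1$. Our contributions are the following.

(i) We give a dual solver with which $K$ outer iterations cost $O(m\rho(K+\log(1/\varepsilon)))$ proximal evaluations (Theorem 4.1). Without any error bound, the subproblem value falls below $\varepsilon$ in magnitude after $O(m\rho/\varepsilon)$ evaluations.

(ii) We strengthen [3, Theorem 5.2]. The linear rate per outer iteration is retained, and the total number of evaluations is
$$O\big(m\min\{\rho\kappa,\ \kappa\log(2\rho\kappa)+\rho\}\log(1/\varepsilon)\big)$$
(Theorem 4.2). The error bound is needed only on the initial level set. The method uses neither $\kappa$ nor a Lipschitz constant.

(iii) We prove lower bounds of order $m\kappa\log(1/\varepsilon)$ and $m/\varepsilon$ with $\rho=1$ (Theorem 5.1). They hold even if all minimization over the subspace explored so far is free.

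Section 2 fixes notation and recalls the method of [3]. Section 3 develops the dual solver. Section 4 proves the upper bounds, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Preliminaries and Related Algorithms

### 2.1 Notations and auxiliary results

Vectors are ordered componentwise by $\preceq$ and $\prec$, and $\mathbf 1$ is the all-ones vector. For $w\in\mathbb R^m_+$ we put $|w|=\sum_iw_i$ and $f_w=\sum_iw_if_i$, and likewise for other vector functions. Let $G_i=g_i\circ A$ and $\mathcal D=\bigcap_i\operatorname{dom}G_i$. Fix $x^0\in\mathcal D$ and let $\mathcal L=\{x:F(x)\preceq F(x^0)\}$.

The merit function
$$u_0(x)=\sup_{y\in\mathcal D}\min_i\{F_i(x)-F_i(y)\}$$
is nonnegative and vanishes exactly at weakly Pareto solutions. Its definition gives
$$u_0(x')\le u_0(x)-\min_i\{F_i(x)-F_i(x')\}.\tag{1}$$

**Assumption 2.1.** Each $\nabla f_i$ is $L$-Lipschitz, and $u_0(x^0)<\infty$.

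This assumption is in force throughout. Its second part holds if $\mathcal L$ is compact. In [3], smoothness is phrased as a quadratic upper bound. That is equivalent for convex $f_i$; for nonconvex $f_i$ we need the customary Lipschitz form.

Call $(\alpha,P)$ *admissible* if $\alpha\in[\alpha_{\min},\alpha_{\max}]^m$ and $P$ is symmetric with eigenvalues in $[c_3,c_4]$, where the four bounds are fixed and positive. Write $\|d\|_P^2=\langle d,Pd\rangle$ and
$$D(x,d)=Jf(x)d+G(x+d)-G(x),\qquad \theta(x)=\min_d\max_i\Big\{\frac{D_i(x,d)}{\alpha_i}+\frac12\|d\|_P^2\Big\}.\tag{2}$$
Then $\theta(x)\le0$, with equality exactly at Pareto critical points.

**Definition 2.1.** The *error bound* holds with constant $\kappa\ge1$ if $u_0(x)\le\kappa|\theta(x)|$ for all $x\in\mathcal L$ and all admissible $(\alpha,P)$.

Up to the value of $\kappa$, this is the global condition of [3] restricted to $\mathcal L$. In particular, it holds when every $f_i$ is strongly convex.

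**Lemma 2.1** (Grünbaum [7]). *A closed half-space containing the centroid of a convex body contains at least the fraction $1/e$ of its volume.*

### 2.2 The inexact subspace method

Iteration $k$ of [3, Algorithm 2] selects an admissible $(\alpha^k,P_k)$, with $\alpha^k$ given by a Barzilai–Borwein rule. It solves the dual of (2) until a relative descent test holds. The resulting direction is refined in a two-dimensional subspace through a second dual problem, and an Armijo search follows. Theorem 5.2 of [3] states that
$$u_0(x^{k+1})\le(1-c/\kappa)\,u_0(x^k),$$
where $c>0$ depends on $L$ and the parameters. The lengths of the dual loops are not bounded there.

One iteration of the first dual loop computes
$$p=\arg\min_y\Big\{\langle\nabla f_{\bar w}(x^k),y\rangle+G_{\bar w}(y)+\frac12\|y-x^k\|_{P_k}^2\Big\}\tag{3}$$
and $G(p)$, for a weight $\bar w$ with $\langle\alpha^k,\bar w\rangle=1$. We refer to this proximal evaluation as a *call*.

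## 3 Cutting-plane dual solver with warm start

### 3.1 Gain vectors

A *pair* is an element $(p,\beta)\in\mathcal D\times\mathbb R^m$ with $\beta\succeq G(p)$. Pairs form a convex set. The *gain* of a pair at iteration $k$ is
$$a_k(p,\beta)=G(x^k)-\beta-Jf(x^k)(p-x^k)-\tfrac12\|p-x^k\|_{P_k}^2\,\alpha^k .$$
Each component of $a_k$ is concave. The function
$$\omega_k(w)=\sup_{(p,\beta)}\langle w,a_k(p,\beta)\rangle,\qquad w\succeq0,$$
is finite, nonnegative and sublinear. For $w\succ0$, one call with $\bar w=w/\langle\alpha^k,w\rangle$ yields $\omega_k(w)$ and a maximizing pair $(p,G(p))$.

Let $\theta_k$ be the value (2) for $(x^k,\alpha^k,P_k)$. Inserting its minimizer gives
$$\omega_k(w)\ge|\theta_k|\langle\alpha^k,w\rangle\ge\alpha_{\min}|\theta_k|\,|w|.\tag{4}$$

The solver keeps a finite set $\mathcal B$ of pairs that contains $(x^k,G(x^k))$. This set defines the model
$$\hat\omega(w)=\max_{(p,\beta)\in\mathcal B}\langle w,a_k(p,\beta)\rangle,\qquad 0\le\hat\omega\le\omega_k .$$
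A *target* $b\succ0$ is *covered* if some convex combination of the gains of $\mathcal B$ is $\succeq b$. This is a linear feasibility problem. By the minimax theorem,
$$b\text{ is covered}\iff\hat\omega(w)\ge\langle b,w\rangle\ \text{ for all }w\succeq0.\tag{5}$$
If $b$ is covered, then by concavity the same combination of the pairs has gain $\succeq b$. Recovering a primal point from cuts in this way is classical [4, 13].

### 3.2 Testing a target

Fix an accuracy $\varepsilon>0$ and an inexactness parameter $\xi\in(0,1]$. The following routine is a form of the center-of-gravity method [9, 15].

**Algorithm 1: Test$(b)$**

1. If $b$ is covered, return *yes*.
2. Let $w$ be the centroid of the polytope
$$\mathcal K=\{w\succeq0:\ \langle b,w\rangle\le1,\ \hat\omega(w)\le(1+\xi)\langle b,w\rangle\}.$$
Make a call at $w$ and add the resulting pair to $\mathcal B$.
3. (Stopping rule.) If $\omega_k(w)\le\varepsilon\langle\alpha^k,w\rangle$, stop the whole method and output $x^k$.
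4. If $\omega_k(w)\le(1+\xi)\langle b,w\rangle$, return *no*. Otherwise go to Step 1.

We measure progress by the potential
$$V=\operatorname{vol}\mathcal W,\qquad\mathcal W=\{w\succeq0:\hat\omega(w)+\langle b,w\rangle\le1\}.$$

**Lemma 3.1.** *Test$(b)$ is well defined and finite. If it makes $N$ calls, the potentials before and after it satisfy*
$$V^{\rm after}\le(6/\xi)^m(1-1/e)^{N-1}V^{\rm before}.$$

*Proof.* The case $N=0$ is trivial. We always have $\mathcal K\subset3\mathcal W$.

Whenever Step 2 is reached, (5) provides $w_0\succeq0$ with $\hat\omega(w_0)<\langle b,w_0\rangle=1$. Every $w\in\frac12w_0+\frac\xi2\mathcal W$ then satisfies $\frac12\le\langle b,w\rangle\le1$ and $\hat\omega(w)\le\frac{1+\xi}2$, so it belongs to $\mathcal K$. Hence $\mathcal K$ is a convex body, its centroid is strictly positive, and
$$V\le(2/\xi)^m\operatorname{vol}\mathcal K .$$

If the routine returns to Step 1, the new gain $a$ adds the constraint $\langle a-(1+\xi)b,\cdot\rangle\le0$, which the centroid violates. By Lemma 2.1, $\operatorname{vol}\mathcal K$ is multiplied by at most $1-1/e$. The asserted bound therefore holds just before the $N$th call, and that call does not increase $V$.

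Finally, $V\ge\operatorname{vol}\{w\succeq0:\omega_k(w)+\langle b,w\rangle\le1\}>0$, so $N$ is finite. ∎

### 3.3 Moving pairs to another iterate

Put
$$\underline c=\alpha_{\min}c_3,\qquad\eta=\frac{\underline c}{2\alpha_{\max}c_4},\qquad B=\frac L2+\frac{(L+\underline c)^2}{\underline c},$$
and let
$$T_k(p,\beta)=(1-\eta)(x^k,G(x^k))+\eta(p,\beta).$$
The map $T_k$ sends pairs to pairs and requires no call.

**Lemma 3.2.** *For all indices $j,k$ and every pair,*
$$a_j(p,\beta)-F(x^j)\preceq\eta^{-1}a_k(T_k(p,\beta))-F(x^k)+B\|x^k-x^j\|^2\mathbf 1 .$$

*Proof.* Let $s=x^k-x^j$ and $u=p-x^k$. The $i$th component of $a_j(p,\beta)-F(x^j)-\eta^{-1}a_k(T_k(p,\beta))+F(x^k)$ equals
$$f_i(x^k)-f_i(x^j)-\langle\nabla f_i(x^j),s\rangle+\langle\nabla f_i(x^k)-\nabla f_i(x^j),u\rangle+\tfrac{\eta\alpha_i^k}2\|u\|_{P_k}^2-\tfrac{\alpha_i^j}2\|u+s\|_{P_j}^2 .$$
This is at most
$$\tfrac L2\|s\|^2+(L+\underline c)\|s\|\|u\|-\tfrac{\underline c}4\|u\|^2\le B\|s\|^2.\qquad∎$$

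## 4 Inexact subspace method and its total complexity

### 4.1 The method

Each iteration first asks for the vector of decreases achieved by the previous step, and halves this request until it can be met. It then turns to the scaling $\alpha^k$. The first stage allows the old cuts to be reused even when the multiplier jumps.

**Algorithm 2: Inexact subspace method with transported cuts**

Choose $\delta,\bar t\in(0,1]$ and $\sigma,\gamma\in(0,1)$, and set $\mathcal B=\{(x^0,G(x^0))\}$. For $k=0,1,\dots$:

1. Choose an admissible $(\alpha^k,P_k)$. If $k=0$, make a call at $w=\mathbf 1$, apply the stopping rule, and set $b^0=\frac1m\omega_0(\mathbf 1)\mathbf 1$. Otherwise set $b^k=F(x^{k-1})-F(x^k)$.
2. Set $b=b^k$. While Test$(b)$ returns *no*, replace $b$ by $b/2$.
3. Set $s=\min_ib_i/\alpha_i^k$. While Test$((1+\xi)s\alpha^k)$ returns *yes*, replace $s$ by $(1+\xi)s$. Let $s_k$ be the final value. Take a convex combination $(p,\beta)$ of $\mathcal B$ with gain $\succeq s_k\alpha^k$, and put $v^k=p-x^k$.
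4. Choose a direction $d^k$ with
$$D(x^k,d^k)\preceq-\delta\big(s_k+\tfrac12\|d^k\|_{P_k}^2\big)\alpha^k.\tag{6}$$
5. Let $t_k$ be the largest $t\in\{\bar t,\bar t\gamma,\bar t\gamma^2,\dots\}$ with $F(x^k+td^k)-F(x^k)\preceq\sigma tD(x^k,d^k)$. Set $x^{k+1}=x^k+t_kd^k$.
6. Replace $\mathcal B$ by $T_{k+1}(\mathcal B)\cup\{(x^{k+1},G(x^{k+1}))\}$.

**Remark 4.1.** The direction $v^k$ always satisfies (6). In Step 4 one may run the subspace refinement of [3] from $v^k$ with a fixed budget of dual iterations. Its output is kept if (6) holds, and $v^k$ is used otherwise. With Lemma 4.1 below, Steps 4 and 5 then need a bounded number of evaluations per iteration. It remains to count the calls in Steps 1–3.

If $\bar t<1$, partition $\{1,\dots,m\}$ into classes $I$ on which $g_i$ is the same function. If $\bar t=1$, use singletons. Let $\rho$ be the number of classes; the statements in the introduction refer to $\bar t<1$. With $e_i$ the unit vectors, put
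$$E=\max\{u_0(x^0),\omega_0(e_1),\dots,\omega_0(e_m)\},\qquad\ell_\varepsilon=\log(2+E/\varepsilon).$$
In this section, $C$ denotes constants that depend only on $L$ and on $\alpha_{\min},\alpha_{\max},c_3,c_4,\xi,\delta,\bar t,\sigma,\gamma$. They do not depend on $n$, $m$, $\kappa$, $\varepsilon$ or the $G_i$.

### 4.2 Descent and stability

Each iteration is finite. An answer *no* implies $\varepsilon\langle\alpha^k,w\rangle<2\langle b,w\rangle$, which limits the halvings in Step 2. In Step 3 the target $s\alpha^k$ is always covered, so $s\le|\theta_k|$.

Call an iteration *completed* if the method does not stop in it. The last weight $w^k$ of a completed iteration satisfies
$$\varepsilon\langle\alpha^k,w^k\rangle<\omega_k(w^k)\le(1+\xi)^2s_k\langle\alpha^k,w^k\rangle.\tag{7}$$
Together with (4), this gives
$$\varepsilon/4<s_k\le|\theta_k|\le(1+\xi)^2s_k.\tag{8}$$

**Lemma 4.1.** *Let $t_{\min}=\min\{\bar t,\gamma(1-\sigma)\delta\underline c/L\}$ and $c_0=\sigma t_{\min}\delta\alpha_{\min}/(1+\xi)^2$. In every completed iteration,*
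$$t_k\ge t_{\min},\qquad b^{k+1}\succeq c_0|\theta_k|\mathbf 1,\qquad\|d^k\|^2\le C|\theta_k| .$$

*Proof.* For $t\in[0,1]$, smoothness of $f_i$ and convexity of $G_i$ give
$$F_i(x^k+td^k)-F_i(x^k)\le tD_i(x^k,d^k)+\tfrac L2t^2\|d^k\|^2 .$$
By (6), $-D_i(x^k,d^k)\ge\delta\underline c\|d^k\|^2/2$. So every trial step $t\le(1-\sigma)\delta\underline c/L$ is accepted, which proves the first claim. The second follows from the Armijo inequality, (6) and (8). For the third, insert $\frac\delta2d^k$ in (2) and use convexity to get $\theta_k\le-\frac{\delta^2}8\|d^k\|_{P_k}^2$. ∎

By (1) and (8), every completed iteration satisfies
$$u_0(x^{k+1})\le u_0(x^k)-c_0|\theta_k|\le u_0(x^k)-c_0\varepsilon/4.\tag{9}$$
Hence the method stops in some iteration $K$, and $|\theta_K|\le\varepsilon$ by (4).

**Lemma 4.2.** *Let $1\le k\le K$. Let $\hat\omega^-$ be the model at the end of Step 3 of iteration $k-1$, and $\hat\omega^+$ the model at the start of iteration $k$. For all $w\succeq0$,*
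$$\omega_k(w)+\langle b^k,w\rangle\le C\omega_{k-1}(w),\tag{10}$$
$$\hat\omega^-(w)\le C\big(\hat\omega^+(w)+\langle b^k,w\rangle\big).\tag{11}$$
*Moreover, for $0\le k\le K$,*
$$|\theta_k|\le C\min_ib_i^k,\qquad\omega_k(w)+\langle b^k,w\rangle\le C^{k+1}E|w|.\tag{12}$$

*Proof.* By Lemma 4.1 and (4), the quantity $\|x^k-x^{k-1}\|^2|w|$ is bounded both by $C\omega_{k-1}(w)$ and by $C\langle b^k,w\rangle$. Moving an arbitrary pair from $x^k$ to $x^{k-1}$ by Lemma 3.2 now gives (10). Moving the pairs of $\mathcal B$ from $x^{k-1}$ to $x^k$ gives (11).

For $k\ge1$, evaluate (10) at $w^{k-1}$ and use (4), (7) and (8). This yields $|\theta_k|\le C|\theta_{k-1}|\le C\min_ib_i^k$. For $k=0$, use (4) at $w=\mathbf 1$.

The last inequality follows by iterating (10), because $\omega_0(w)\le E|w|$ and $b^0\preceq E\mathbf 1$. ∎

### 4.3 Counting the calls

Let $N$ be the total number of calls, and let $h_k$ be the number of halvings in Step 2 of iteration $k$.

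**Lemma 4.3.** $N\le Cm\big(K+\ell_\varepsilon+\sum_{k=0}^Kh_k\big)$.

*Proof.* We may assume that the method does not stop at its first call.

*Number of tests.* By (12), Step 3 starts with $s\ge2^{-h_k}|\theta_k|/C$. It keeps $s\le|\theta_k|$. Hence iteration $k$ runs at most $C(1+h_k)$ tests, and the total number of tests is
$$J\le C\Big(K+1+\sum_kh_k\Big).$$

*Change of potential between tests.* From the end of a test with target $b$ to the start of the next test, $V$ grows by a factor of at most $C^m$. There are three cases.

- If $b$ is halved, the new set $\mathcal W$ lies in twice the old one.
- After an answer *yes*, (5) gives $\hat\omega+\langle b,\cdot\rangle\le2\hat\omega$. The same inclusion follows, whatever the new target is.
- After the last test of iteration $k-1$, the target $b/2$ is covered. By (5) and (11),
$$\hat\omega^-+\langle b,\cdot\rangle\le3\hat\omega^-\le C\big(\hat\omega^++\langle b^k,\cdot\rangle\big).$$
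So the new set $\mathcal W$ lies in $C$ times the old one.

Combining this with Lemma 3.1 gives
$$V^{\rm final}\le C^{mJ}(1-1/e)^{N-1}V^{\rm initial}.$$

*End values.* Since $b^0\succeq\alpha_{\min}\varepsilon\mathbf 1$, we have $V^{\rm initial}\le(\alpha_{\min}\varepsilon)^{-m}/m!$. The last target is $\preceq b^K$ or $\preceq2|\theta_K|\alpha^K$. Hence (4) and (12) give $V^{\rm final}\ge(C^{K+1}E)^{-m}/m!$. Taking logarithms proves the lemma. ∎

To bound the halvings, let $w_I=\sum_{i\in I}w_i$ for a class $I$, and define
$$\Gamma_I^k=\inf\{\omega_k(w)/w_I:\ w\succeq0,\ w_I>0\}.$$
This measures the decrease available to the objectives in $I$. By (4), (8) and (10), for $k<K$,
$$\tfrac14\alpha_{\min}\varepsilon\le\alpha_{\min}|\theta_k|\le\Gamma_I^k,\qquad\Gamma_I^0\le E,\qquad\Gamma_I^{k+1}\le C\Gamma_I^k.\tag{13}$$
We write $\log^+=\max\{\log,0\}$.

**Lemma 4.4.** *We have $h_0+h_K\le C(K+\ell_\varepsilon)$. For $1\le k<K$,*
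$$h_k\le C+\log_2\rho+\max_I\log_2^+\big(\Gamma_I^{k-1}/\Gamma_I^k\big).$$

*Proof.* If $h_k\ge1$, the last answer *no* in Step 2 provides a weight $w$ with
$$\varepsilon\alpha_{\min}|w|<\omega_k(w)\le2^{2-h_k}\langle b^k,w\rangle.\tag{14}$$
With (12), this proves the first assertion.

Since $\omega_k(w)\ge\Gamma_I^kw_I$, the second assertion follows from (14) once we show that
$$\langle b^k,w\rangle\le C\Big(\omega_k(w)+\sum_I\Gamma_I^{k-1}w_I\Big)\quad\text{for all }w\succeq0.\tag{15}$$

Suppose first that $\bar t=1$. By (10), $b_i^kw_i\le C\omega_{k-1}(w)$ for all $w\succeq0$. So $b_i^k\le C\Gamma_{\{i\}}^{k-1}$, and (15) holds.

Now suppose that $\bar t<1$. Write $x,d,t$ for $x^{k-1},d^{k-1},t_{k-1}$, and put
$$\phi=-D(x,d),\qquad\psi=(1-t)G(x)+tG(x+d)-G(x^k),\qquad a=a_k(x+d,G(x+d)).$$
Both $\phi$ and $\psi$ are nonnegative, and $\psi$ takes a single value $\psi^I$ on each class $I$. Up to componentwise errors of size at most $C\|d\|^2\le C|\theta_{k-1}|$, we have
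$$b^k=t\phi+\psi,\qquad a=(1-t)\phi-\psi .$$
The first relation, together with (4) and (10), gives $\psi^Iw_I\le C\omega_{k-1}(w)$ for all $w\succeq0$. Thus $\psi^I\le C\Gamma_I^{k-1}$. Eliminating $\phi$ and using $t\le\bar t<1$ gives
$$b^k\preceq\frac{ta+\psi}{1-t}+C|\theta_{k-1}|\mathbf 1 .$$
Now (15) follows from $\langle w,a\rangle\le\omega_k(w)$ and $|\theta_{k-1}|\le C\Gamma_I^{k-1}$. ∎

### 4.4 Convergence analysis

**Theorem 4.1.** *Under Assumption 2.1, Algorithm 2 outputs $x^K\in\mathcal L$ with $|\theta_K|\le\varepsilon$, and*
$$K\le\frac{4u_0(x^0)}{c_0\varepsilon},\qquad N\le Cm\rho\,(K+\ell_\varepsilon).$$

*Proof.* The bound on $K$ follows from (9). By the last inequality in (13),
$$\log_2^+(\Gamma_I^{k-1}/\Gamma_I^k)\le C+\log_2(\Gamma_I^{k-1}/\Gamma_I^k).$$
Sum over $1\le k<K$. The logarithms telescope, and by (13) the sum is at most $C(K+\ell_\varepsilon)$. Bounding the maximum in Lemma 4.4 by the sum over the classes gives $\sum_kh_k\le C\rho(K+\ell_\varepsilon)$. Lemma 4.3 completes the proof. ∎

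The next theorem is our main result.

**Theorem 4.2.** *Suppose that Assumption 2.1 and the error bound hold. Then*
$$u_0(x^{k+1})\le(1-c_0/\kappa)\,u_0(x^k)\quad(k<K),\qquad u_0(x^K)\le\kappa\varepsilon,$$
*and the total number of calls satisfies*
$$N\le Cm\,\min\{\rho\kappa,\ \kappa\log(2\rho\kappa)+\rho\}\,\log(2+E/\varepsilon).$$

*Proof.* The first two claims follow from (9), the inequality $|\theta_K|\le\varepsilon$, and the error bound. If $K\ge1$, then
$$c_0\varepsilon/4\le u_0(x^{K-1})\le e^{-c_0(K-1)/\kappa}E .$$
Hence $K\le C\kappa\ell_\varepsilon$, and Theorem 4.1 gives $N\le Cm\rho\kappa\ell_\varepsilon$.

For the other bound, let $k\le j\le K$. By Lemma 4.1 and (9), $\|x^{i+1}-x^i\|^2\le Cu_0(x^i)$ for $i<K$. Summing a geometric series of square roots gives
$$\|x^j-x^k\|^2\le C\kappa^2u_0(x^k)\le C\kappa^3|\theta_k| .$$
Since $F(x^j)\preceq F(x^k)$, Lemma 3.2 and (4) yield $\omega_j\le\Lambda\omega_k$ with $\Lambda=C\kappa^3\ge1$. Therefore
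$$\Gamma_I^j\le\Lambda\Gamma_I^k\quad\text{whenever }k\le j.\tag{16}$$

Fix a class $I$. Let $k_1<\dots<k_q$ be the indices $1\le k<K$ with $\Gamma_I^{k-1}>\Lambda\Gamma_I^k$, and put $k_0=0$. By (16), $\Gamma_I^{k_i-1}\le\Lambda\Gamma_I^{k_{i-1}}$. With (13), this gives
$$\sum_{1\le k<K}\log_2^+\frac{\Gamma_I^{k-1}}{\Lambda\Gamma_I^k}\le\sum_{i=1}^q\log_2\frac{\Gamma_I^{k_{i-1}}}{\Gamma_I^{k_i}}\le C\ell_\varepsilon .$$
Lemma 4.4 now implies $\sum_kh_k\le CK\log(2\rho\kappa)+C\rho\ell_\varepsilon$, and Lemma 4.3 finishes the proof. ∎

The accuracy $\varepsilon$ enters only through the stopping rule. Theorem 4.2 therefore says that $u_0$ decreases R-linearly as a function of the total number of calls.

**Remark 4.2.** The set $\mathcal B$ need not grow. Naszódi [12] proved that if convex sets in $\mathbb R^m$ have an intersection of positive volume, then at most $2m$ of them have an intersection whose volume is at most $(Cm)^{2m}$ times as large. Apply this before Step 6 to the half-spaces defining the polytope $\{w\succeq0:\hat\omega(w)\le1\}$, and discard the pairs that are not selected. Only the third case in the proof of Lemma 4.3 changes. So $2m$ old pairs suffice, at the price of a factor $\log(2m)$ in the bounds on $N$.

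## 5 Lower complexity bounds

In this section $A=I$, $g_1=\dots=g_m=g$ and $x^0=0$. The quantities $\theta$ and $E$, and the error bound, refer to $\alpha=\mathbf 1$ and $P=I$.

**Definition 5.1.** Let $\tau_0\in(0,1]$. A *subspace method* is a deterministic procedure of the following kind.

- Its current subspace is the smallest one that contains all answers received so far and is invariant under the maps $\nabla f_i$ and the projection onto $\operatorname{dom}g$.
- It knows $f$, the previous answers, and the entire restriction of $g$ to the current subspace.
- A call selects $\bar x$ in the current subspace and $\tau\ge\tau_0$, and receives $\operatorname{prox}_{\tau g}(\bar x)$.
- Its output lies in the current subspace.

Gradients, line searches and subspace subproblems are thus free. With $P_k=I$ and $\tau_0\le1/\alpha_{\max}$, the class contains Algorithm 2 as implemented in Remark 4.1. It also contains the method of [3] with any deterministic dual solver based on (3).

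**Theorem 5.1.** *There are absolute constants $c,C>0$ such that the following holds for all $m\ge2$ and every subspace method.*

*(i) Let $\kappa\ge10^6$ and $\varepsilon\le\kappa^{-2}$. On some problem satisfying the error bound with constant $\kappa$, the method needs at least $c\,m\kappa\log(1/\varepsilon)$ calls to output $x\in\mathcal L$ with $u_0(x)\le\varepsilon$.*

*(ii) Let $\varepsilon\le10^{-5}$. On some problem, the method needs at least $c\,m/\varepsilon$ calls to output $x\in\mathcal L$ with $|\theta(x)|\le\varepsilon$.*

*In both cases $L=120$, $\mathcal L$ is compact, $u_0(x^0)\le1$ and $E\le Cm^3/(\tau_0\varepsilon^3)$.*

The construction starts from a chain of the type used by Carmon et al. [1], with geometric weights as in the scalar PL lower bound of Yue et al. [19]. Slowing each link by a dual problem is an idea from min–max lower bounds [10]. Here all links must share the same $\lfloor m/2\rfloor$ dual coordinates. We therefore block each link by decoy variables whose signs are fixed by a resisting oracle, in the manner of [8, 14].

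### 5.1 The hard problems

Let $r=\lfloor m/2\rfloor$. Take weights $q_1\ge\dots\ge q_T>0$ with $\sum_lq_l\le1$, and put
$$\nu=\frac1{4(r+1)},\qquad\zeta=\frac{\tau_0\nu q_T}3,\qquad M=r+\frac{10^6r}{q_T}.$$
The variable is $x=(z,v,y)\in\mathbb R^T\times\mathbb R^{T\times r}\times\mathbb R^r$, with the Euclidean structure
$$\|x\|^2=\sum_lq_lz_l^2+\zeta\big(\|v\|_2^2+\|y\|_2^2\big).$$
A diagonal change of coordinates turns this into the standard one.

Write $z_0=1$, $\Delta_l=z_{l-1}-z_l$ and $v_l=\sum_jv_{lj}$. Let $X$ be the polytope of all $(z,v)$ with
$$1\ge z_1\ge\dots\ge z_T\ge0,\qquad v_{lj}\ge0,\qquad v_l\le1 .$$
For each $l$, let $\pi_{l1},\dots,\pi_{lr}$ be mutually orthogonal vectors from $\{\pm e_1,\dots,\pm e_r\}$, to be chosen later. With $\Psi(t)=\max\{4t-3,0\}^2$, define
$$H(z)=\sum_lq_l\big(1-\Psi(z_{l-1})z_l\big),\qquad Q(v)=\frac12\sum_lq_lv_l^2,\qquad Sv=\sum_{l,j}q_lv_{lj}\pi_{lj},$$
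$$\varphi(x)=H(z)+Q(v)+\sum_lq_l\Big((2-3\Delta_l)v_l+\nu\sum_jj\,v_{lj}\Big)+\|y-Sv\|_1 .$$
Let $g=\varphi+60\sum_lq_lz_l^2$ on $X\times\mathbb R^r$, and $g=+\infty$ elsewhere. The smooth parts are the $2r$ functions
$$-60\sum_lq_lz_l^2\pm My_j,\qquad j=1,\dots,r,$$
one of which is repeated if $m$ is odd. On $\operatorname{dom}g$ the objectives are $\varphi\pm My_j$, and $L=120$.

The function $g$ is convex. Indeed, $\Psi'\le8$ and $\Psi'$ is $32$-Lipschitz on $[0,1]$, so adding $20(z_{l-1}^2+z_l^2)$ to $-\Psi(z_{l-1})z_l$ makes it convex. Adding $9(z_{l-1}^2+z_l^2)$ does the same for
$$\tfrac12v_l^2-3\Delta_lv_l=\tfrac12(v_l-3\Delta_l)^2-\tfrac92\Delta_l^2 .$$
Since the weights are nonincreasing, the total coefficient of $z_l^2$ needed is at most $58q_l$.

**Lemma 5.1.** *Let $R=\max_s\sum_{l\ge s}q_l/q_s$. The set $\mathcal L$ is compact, $u_0(0)\le1$, and $u_0\le4\cdot10^5R\,|\theta|$ on $\mathcal L$. If $x\in\mathcal L$ and $z_T=0$, then*
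$$u_0(x)\ge q_T/2,\qquad|\theta(x)|\ge q_T/40000 .$$

*Proof.* **Step 1: the effect of the decoys.** We claim that on $X$,
$$\sum_lq_l(2-3\Delta_l)v_l+\|Sv\|_1\ge0 .\tag{17}$$
Note that $2-3\Delta_l\ge1-2\Delta_l$. So (17) is clear unless $\beta=2\Delta_s-1>0$ for some $s$. In that case $1-2\Delta_l\ge\beta$ for $l\ne s$, because $\sum_l\Delta_l\le1$. Also
$$\|Sv\|_1\ge\beta\|Sv\|_1\ge\beta\Big(q_sv_s-\sum_{l\ne s}q_lv_l\Big).$$
Adding these estimates proves (17).

Let $\chi=1$ if some $\Delta_l>1/3$, and $\chi=0$ otherwise. Since $\varphi(z,0,y)=H(z)+\|y\|_1$, we obtain
$$Y:=\varphi(x)-\varphi(z,0,y)\ge Q(v)-2\chi\|y\|_1.\tag{18}$$
For $\chi=1$ this follows from (17). For $\chi=0$ it follows from $2-3\Delta_l\ge1$ and $\|Sv\|_1\le\sum_lq_lv_l$.

Furthermore, $0\le1-\Psi(z_{l-1})\le8(1-z_l)$, so
$$\sum_lq_l(1-z_l)\le H(z)\le9\sum_lq_l(1-z_l).\tag{19}$$

**Step 2: the merit function.** On $\mathcal L$ we have $\varphi(x)+M\|y\|_\infty\le\varphi(0)\le1$. By (18), $\varphi(x)\ge-\|y\|_1$. Hence
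$$\|y\|_1\le10^{-6}q_T\quad\text{on }\mathcal L,\tag{20}$$
and $\mathcal L$ is compact.

If $\chi=1$, then $H(z)\ge q_T/3$ by (19). So for $y$ as in (20), inequality (18) shows that the minimum of $\varphi(\cdot,\cdot,y)$ over $X$ is $\|y\|_1$, attained at $(z,v)=(\mathbf 1,0)$. Since $M\ge r$,
$$\min_i\{F_i(x)-F_i(x')\}=\varphi(x)-\varphi(x')-M\|y-y'\|_\infty\le\varphi(x)-\varphi(z',v',y),$$
with equality when $y'=y$. Therefore
$$u_0(x)=H(z)+Y\quad\text{on }\mathcal L.\tag{21}$$
In particular $u_0(0)\le1$. If $z_T=0$, then (18)–(21) give $u_0(x)\ge q_T/2$.

**Step 3: a descent direction.** Let $x\in\mathcal L$. Let $s$ be the first index with $z_s<7/8$, or $s=T$ if there is none, and put
$$Z=\sum_{l\le s}q_l(1-z_l).$$
Define $x'=(z',0,y)$ by $z_l'=z_l+(1-z_l)/500$ for $l\le s$ and $z_l'=z_l$ otherwise. Then $x'\in\operatorname{dom}g$.

The function $H$ is nonincreasing in each variable, and $\Psi(z_{l-1})\ge1/4$ for $l\le s$. Hence $H(z)-H(z')\ge Z/2000$. For every $i$,
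$$D_i(x,x'-x)=\varphi(x')-\varphi(x)+60\sum_lq_l(z_l'-z_l)^2 .$$
Also $\frac\zeta2\|v\|_2^2\le\frac12Q(v)$. Inserting $x'-x$ in (2) and using (18), we get
$$|\theta(x)|\ge\Big(\frac1{2000}-\frac{60.5}{500^2}\Big)Z+Y-\frac{Q(v)}2\ge\frac Z{4000}+\frac{\max\{Y,0\}}2-2\chi\|y\|_1 .$$
If $\chi=1$ or $z_T=0$, then $z_s<7/8$ and $Z\ge q_T/8$. With (20), we conclude in all cases that
$$|\theta(x)|\ge\frac Z{5000}+\frac{\max\{Y,0\}}2.\tag{22}$$
This gives the bound on $|\theta(x)|$ when $z_T=0$.

Finally, if $s<T$, then $\sum_{l>s}q_l\le(R-1)q_s\le8(R-1)Z$. So (19) gives $H(z)\le72RZ$, and this also holds when $s=T$. Now (21) and (22) give the error bound. ∎

### 5.2 The resisting oracle

Order the indices $(l,j)$ lexicographically. For $0\le j\le r$, let
$$U_{l,j}=\{x:\ z_{l'}=0\text{ for }l'\ge l,\ \ v_{l'j'}=0\text{ for }(l',j')>(l,j)\}.$$
These subspaces are nested. They are invariant under the gradients $\nabla f_i$. They are also invariant under the projection onto $\operatorname{dom}g$, because setting the excluded coordinates to zero preserves $\operatorname{dom}g$.

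The restriction of $g$ to $U_{l,j}$ depends only on the vectors $\pi_{l'j'}$ with $(l',j')\le(l,j)$. Neither $f$ nor $\operatorname{dom}g$ depends on any of them.

**Lemma 5.2.** *Let $1\le j\le r$, and suppose that the vectors preceding $\pi_{lj}$ have been fixed. Given $\bar x\in U_{l,j-1}$ and $\tau\ge\tau_0$, one can choose $\pi_{lj}$ so that, for every choice of the later vectors, $\operatorname{prox}_{\tau g}(\bar x)$ is the minimizer of $g+\frac1{2\tau}\|\cdot-\bar x\|^2$ over $U_{l,j}$.*

*Proof.* Let $\Pi$ be the projection onto $[-1,1]^r$, and put $\bar\mu=\Pi(\zeta\bar y/\tau)$. Among the signed unit vectors orthogonal to $\pi_{l1},\dots,\pi_{l,j-1}$, let $\pi_{lj}$ maximize $\langle\bar\mu,\cdot\rangle$. Then
$$\langle\bar\mu,\pi_{lj}\rangle\ge0,\qquad\langle\bar\mu,\pi_{lj}-\pi_{lj'}\rangle\ge0\quad(j'>j).\tag{23}$$

Minimizing the proximal objective over $y$ replaces the $\ell_1$ term by a Huber function. The result is a continuously differentiable convex function $\Theta(z,v)$ on $X$. Its partial derivatives in $v$ are
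$$\partial_{v_{l'j'}}\Theta=q_{l'}\big(v_{l'}+2-3\Delta_{l'}+\nu j'-\langle\mu,\pi_{l'j'}\rangle\big)+\frac\zeta\tau(v_{l'j'}-\bar v_{l'j'}),$$
where $\mu=\Pi(\zeta(\bar y-Sv)/\tau)$. Since $\|Sv\|_\infty\le1$,
$$\|\mu-\bar\mu\|_\infty\le\zeta/\tau\le\nu q_T/3.\tag{24}$$

Let $(z,v)$ minimize $\Theta$ on the face of $X$ determined by $U_{l,j}$. We check three sign conditions at this point.

(a) For $l'>l$ we have $\Delta_{l'}=0$, so $\partial_{v_{l'j'}}\Theta\ge q_{l'}(2-1)>0$. Also $\partial_{z_{l'}}\Theta=0$.

(b) For $j'>j$, the relations (23) and (24), together with $\bar v_{lj}=0$, give
$$\partial_{v_{lj'}}\Theta-\partial_{v_{lj}}\Theta\ge q_l(\nu-2\nu/3)-\nu q_T/3\ge0 .$$

(c) If $v_l<1$, optimality on the face gives $\partial_{v_{lj}}\Theta\ge0$. By (23) and (24),
$$v_l\ge3z_{l-1}-2-\nu(r+1)=\tfrac34(4z_{l-1}-3).$$
This inequality is also true if $v_l=1$. Consequently
$$\partial_{z_l}\Theta=q_l\big(3v_l-\Psi(z_{l-1})\big)\ge0 .$$

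Now take any point of $X$. Set its coordinates $z_{l'}$ with $l'\ge l$ and $v_{l'j'}$ with $l'>l$ to zero, and move the mass of its coordinates $v_{lj'}$ with $j'>j$ to $v_{lj}$. The new point lies on the face. By (a)–(c), the linearization of $\Theta$ at $(z,v)$ has not increased. Thus the first-order optimality condition on the face extends to all of $X$, and convexity proves the lemma. ∎

*Proof of Theorem 5.1.* At call number $(l-1)r+j$, choose $\pi_{lj}$ by Lemma 5.2. By induction, the current subspace after that call lies in $U_{l,j}$, and all information available to the method is independent of the later choices. The run is therefore consistent with a single problem. After at most $rT$ calls, any output has $z_T=0$.

For (i), let $R_0=\kappa/(4\cdot10^5)\ge2$, and take
$$q_l=R_0^{-1}(1-1/R_0)^{l-1},\qquad T=\Big\lceil\frac{R_0}4\log\frac1\varepsilon\Big\rceil .$$
Then $R\le R_0$, so the error bound holds with constant $\kappa$. Also
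$$q_T\ge R_0^{-1}e^{-2(T-1)/R_0}\ge\sqrt\varepsilon/R_0>2\varepsilon .$$
For (ii), take $T=\lfloor10^{-5}/\varepsilon\rfloor$ and $q_l=1/T$. In both cases Lemma 5.1 shows that more than $rT\ge mT/3$ calls are needed.

It remains to bound $E$. Since $g(0)\le1$ and $g(x)\ge-r\|y\|_2$, we have
$$\omega_0(e_i)\le1+\frac{(M+r)^2}{2\zeta}.$$
As $q_T\ge\varepsilon$, this gives $E\le Cm^3/(\tau_0\varepsilon^3)$. ∎

**Remark 5.1.** Take $\tau_0=1$ and $\varepsilon\le\min\{\kappa^{-2},1/m\}$. Consider the problems with a common regularizer that satisfy the error bound and the bounds on $L$ and $E$ in Theorem 5.1. Run Algorithm 2 with $\alpha^k=\mathbf 1$, $P_k=I$, $\bar t=1/2$ and tolerance $\varepsilon/\kappa$. By Theorem 4.2, it reaches $u_0\le\varepsilon$ after $O(m\kappa\log(1/\varepsilon))$ calls. For $\kappa\ge10^6$, the complexity of this class for subspace methods is therefore of exact order
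$$m\kappa\log(1/\varepsilon).$$
In the same way, Theorems 4.1 and 5.1(ii) give the exact order $m/\varepsilon$ without an error bound. For arbitrary regularizers, Theorem 4.2 is optimal for each fixed $m$, and optimal up to the factor $\log\kappa$ whenever $\kappa\ge m$.

## 6 Conclusions

With a suitable dual solver, the linear rate of the inexact subspace method holds for the total number of proximal evaluations. Warm starts work because successive dual functions are comparable, up to the known vector of decreases, even when their minimizers are far apart. For a common regularizer, handling $m$ objectives costs a factor of exact order $m$ in the worst case.

Some questions remain. We do not know whether the dependence on $\rho$ is necessary. The lower bound is proved for the deterministic model of Definition 5.1, and its problems are shown to satisfy the error bound only on the initial level set. Our counts also exclude the linear programs and centroids in $\mathbb R^m$. These are elementary for $m=2$ but costly for large $m$, and we make no claim about running times.
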